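# How Much Can Transition Predictions Be Worth? The Range of the Bellman–Jensen Gap of a Given MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees future transitions can outperform the optimal policy of a Markov decision process (MDP). Lu et al. (2025) call this advantage the Bellman–Jensen gap. Their model fixes the law of each row of a prediction but leaves the dependence between rows free, so one MDP has an interval of possible gaps. We ask what the MDP alone tells us about this interval, and we obtain three results. First, for every fixed discount factor, locating either endpoint takes polynomial time for one-step predictions, is NP-complete for two steps, and is NEXP-complete for three or more steps and for the offline oracle. Second, when the discount factor is part of the input, it is NEXP-complete to tell whether predictions could raise the return from at most 1% to at least 99% of the maximum, or can never raise it above 1%. Third, the lower endpoint behaves differently. For each finite prediction horizon, it is approximated by prediction laws whose size is polynomial and independent of the discount factor. The upper endpoint can require laws of size nearly linear in the effective horizon.

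## 1 Introduction

Forecasts let a controller react to transitions before they occur. In the framework of Lu et al. (2025), the agent periodically receives $K$ tables, each listing the next state of every state–action pair at one future step. The tables are independent, identically distributed, and correct on average. The gain from seeing them is the Bellman–Jensen gap, and it is largest for an offline oracle that sees every table.

Consider an operator who knows the MDP and must decide whether to invest in forecasting. The operator wants to know how much perfect predictions could be worth, and how much they are certain to be worth. The transition kernel does not give a single answer. The gain depends on whether different actions succeed together or at different times, and ordinary interaction never reveals this, since only one action is tried per step.

Finding the range of possible gains presents two challenges. First, a prediction law is a distribution over exponentially many tables. Second, the same law is used at every step, so the value is nonlinear in it. The usual argument that an extremal coupling has small support therefore fails. We show that these difficulties are real, and that they affect the two ends of the range differently. Appendix A reviews related work.

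Our contributions are as follows.

**Complexity of the Range.** We classify both endpoints for every prediction horizon (Theorem 4). From three steps on, both are NEXP-complete. Since NEXP differs from NP, this rules out polynomial-time algorithms unconditionally, although the input is an explicit, fully observed, single-agent MDP.

**Hardness of Coarse Estimates.** The upper endpoint remains NEXP-complete when we only ask whether predictions could be worth almost everything or must be worth almost nothing. For finite prediction horizons, coarse estimation of the lower endpoint is in NP (Theorem 5).

**Size of Extremal Prediction Laws.** Every prediction law can be replaced by a small one whose value is at most slightly larger, with a size bound that does not involve the discount factor (Theorem 2). No such statement holds in the other direction (Theorem 3).

## 2 Markov Decision Processes with Consistent Prediction Laws

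Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with rewards in $[0,1]$ and optimal value $V^*_{\rm MDP}$. Write $S=|\mathcal S|$, $A=|\mathcal A|$ and $H=1/(1-\gamma)$.

### 2.1 Prediction Laws and Bayesian Values

A *table* is a map $\sigma:\mathcal S\times\mathcal A\to\mathcal S$, and its entries are called *rows*. A law $\mu$ on tables is *consistent* if
$$\mu\big(\sigma(s,a)=s'\big)=P(s'\mid s,a)\qquad\text{for all }s,a,s'.$$
The *size* of $\mu$ is the number of tables in its support. The tables $\sigma_1,\sigma_2,\dots$ are i.i.d. with law $\mu$, and $s_{t+1}=\sigma_{t+1}(s_t,a_t)$.

At times $0,K,2K,\dots$, the agent sees the next $K$ tables and chooses $K$ actions. This is the model of Lu et al. (2025) with exact predictions for all actions. By their Bellman optimality equation, the optimal Bayesian value $V_K^\mu$ is the fixed point of the monotone $\gamma^K$-contraction
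$$T_K^\mu V(s)=\mathbb E\Big[\max_{a_0,\dots,a_{K-1}}\Big(\sum_{t=0}^{K-1}\gamma^t r(s_t,a_t)+\gamma^K V(s_K)\Big)\Big],\qquad s_0=s. \tag{1}$$
The offline value is $V_\infty^\mu(s)=\mathbb E\big[\max_{a_0,a_1,\dots}\sum_t\gamma^t r(s_t,a_t)\big]$. The Bellman–Jensen gap is $V_K^\mu-V^*_{\rm MDP}$. The case $K=\infty$ is the *maximal* gap of Lu et al.

### 2.2 The Range of the Gap

Optimizing over consistent laws, define
$$\underline V_K(s)=\min_\mu V_K^\mu(s),\qquad \overline V_K(s)=\max_\mu V_K^\mu(s).$$
Consistent laws form a polytope, and $V_K^\mu$ is continuous in $\mu$ by Eq. (9) in Appendix G. Hence the possible values are exactly $[\underline V_K(s),\overline V_K(s)]$. Since $V^*_{\rm MDP}$ is computable in polynomial time, locating this interval is equivalent to locating the range of the gap.

**Example.** A live state pays reward 1. Each of its two actions keeps the agent alive with probability $1/2$, and otherwise ends all rewards. Then $V_K^\mu=1/(1-\gamma p)$, where $p\in[1/2,1]$ is the probability that some action is safe. If the two rows always agree, predictions are worthless. If they always disagree, predictions raise the value from less than 2 to $H$.

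## 3 The Structure of Extremal Prediction Laws

### 3.1 One-Step Predictions

For $K=1$, classical bounds on the maximum of dependent random variables give both endpoints. The proof is in Appendix B.

**Proposition 1 (One-Step Endpoints).** *For $V\ge0$, let $p^V_{s,a}(x)$ be the probability that $r(s,a)+\gamma V(s')>x$ when $s'\sim P(\cdot\mid s,a)$. Then $\underline V_1$ and $\overline V_1$ are the fixed points of the $\gamma$-contractions*
$$\underline TV(s)=\int_0^\infty\max_a p^V_{s,a}(x)\,dx,\qquad \overline TV(s)=\int_0^\infty\min\Big\{1,\sum_a p^V_{s,a}(x)\Big\}\,dx .$$

### 3.2 Multi-Step Predictions

For longer horizons, we ask how many tables are needed to reproduce a given value. The next theorem is proved in Appendix C.

**Theorem 2 (Small Prediction Laws).** *Let $\mu$ be consistent, $K<\infty$ and $\epsilon\in(0,1]$.*

*(a) Some consistent $\mu'$ of size at most $6S^2A$ satisfies $V_2^{\mu'}=V_2^\mu$.*

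*(b) Some consistent $\mu'$ of size at most $8K^2S^2AH/\epsilon$ satisfies $\|V_K^{\mu'}-V_K^\mu\|_\infty\le\epsilon H$.*

*(c) Some consistent $\mu'$ of size at most $12K^2S^4A^2/\epsilon$ satisfies $V_K^{\mu'}\le e^\epsilon V_K^\mu$ at every state.*

The factor $H$ in (b) cannot be avoided at the upper endpoint, up to logarithms. The proof is in Appendix E.

**Theorem 3 (Favorable Laws Can Be Large).** *Fix $3\le K\le\infty$ and a rational $\eta\in(0,1/2)$. There are a constant $c_1>0$ and MDPs with $H\to\infty$ and $S,A=O(\log H)$ such that, at an initial state $s_0$:*

- *$V^*_{\rm MDP}(s_0)\le\eta H$ and $\overline V_K(s_0)\ge(1-\eta)H$;*
- *every consistent law of size at most $c_1H/\log^4H$ has $V_K^\mu(s_0)\le\eta H$.*

**Interpretation.** Suppose an analyst searches over prediction models with a limited number of scenarios. If some consistent law makes predictions nearly useless, then by Theorem 2(c) a small model does so too, however patient the agent is. By Theorem 3, however, every small model may report that predictions are nearly useless when they could deliver almost the maximal return. In those examples, the required number of scenarios is exponential in the number of states.

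## 4 The Complexity of Valuing Predictions

An instance lists $P$, $r$ and $\gamma$ as rationals in binary, together with a state $s_0$ and rational thresholds $\theta_0<\theta_1$. For a fixed $K$, we consider two promise problems.

- $\mathsf{High}_K$: answer yes if $\overline V_K(s_0)\ge\theta_1H$, and no if $\overline V_K(s_0)\le\theta_0H$.
- $\mathsf{Low}_K$: answer yes if $\underline V_K(s_0)\le\theta_0H$, and no if $\underline V_K(s_0)\ge\theta_1H$.

NEXP denotes nondeterministic time $2^{\mathrm{poly}(n)}$, and all reductions are polynomial-time many-one. The reductions are in Appendices D–F, and Appendix G completes the proofs of both theorems below.

### 4.1 Locating the Endpoints

**Theorem 4 (Complexity of the Range).** *For every fixed rational $\gamma\in(0,1)$, both $\mathsf{High}_K$ and $\mathsf{Low}_K$ are in P for $K=1$, NP-complete for $K=2$, and NEXP-complete for $3\le K\le\infty$.*

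**Interpretation.** A prediction law can store an exponentially long proof, with each table holding a small piece. An agent that sees three steps ahead can choose a route whose success depends on whether two consecutive tables are compatible. Its value then measures whether the pieces fit together.

**Remark.** Stationarity is essential here. If each position in a batch may have its own consistent law, then Eq. (1) is linear in each law separately. Carathéodory's theorem shrinks these laws one at a time without changing the fixed point, and both problems lie in NP for every finite $K$.

### 4.2 Coarse Estimates

Theorem 4 allows thresholds that are exponentially close. The next result removes this precision and lets the discount factor be part of the input.

**Theorem 5 (Coarse Estimates Separate the Endpoints).** *Let $\gamma$ be part of the input.*

*(a) Fix $3\le K\le\infty$ and a rational $\eta\in(0,1/2)$. Then $\mathsf{High}_K$ is NEXP-complete even with $\theta_0=\eta$ and $\theta_1=1-\eta$, and even on MDPs with $V^*_{\rm MDP}(s_0)\le\eta H$.*

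*(b) Fix $2\le K<\infty$. If $\lceil1/(\theta_1-\theta_0)\rceil$ is given in unary, then $\mathsf{Low}_K$ is NP-complete.*

**Interpretation.** Take any upper bound on the Bellman–Jensen gap, for some $K\ge3$, that is computed from the MDP in polynomial time and is valid for all consistent laws. By part (a), there are MDPs on which this bound is at least $(1-2\eta)H$, although the gap is at most $\eta H$ under every consistent law. Thus no efficiently computable bound of this kind is informative on all MDPs.

The hardness in part (a) does not depend on batching. In the construction for $K=\infty$, the good policy consults only the next three tables, while the opposing bound holds for the offline oracle. It therefore also covers receding-horizon control with any window of length at least three.

## 5 Conclusion

An MDP determines the value of predictions only up to an interval. Explicit Bellman equations give this interval for one-step predictions. From three steps on, it provably cannot be computed efficiently. Its lower end has short approximate certificates for every finite prediction horizon, while its upper end does not.

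**Limitations and Future Directions.** The results concern worst-case MDPs. For finite $K$, NEXP-hardness needs either high precision or a very long effective horizon: when both $H$ and $1/(\theta_1-\theta_0)$ are polynomially bounded, Theorem 2(b) places $\mathsf{High}_K$ in NP. We do not know whether an analogue of Theorem 2(c) holds for $K=\infty$. For coarse estimates of $\underline V_\infty$, our proofs give only NP-hardness and membership in NEXP.

# Appendices

## A Related Literature

**MDPs with Predictions.** Lu et al. (2025) introduce the model studied here. Their extended paper (Lu et al., 2026) notes that the oracle value can depend on how potential next states are jointly drawn, and fixes one construction. Merlis (2024, 2026) studies planning and learning with lookahead under a given joint law. We instead optimize over the law.

**Complexity of Lookahead.** For independent rows and a rolling window, Pla et al. (2026a) show that planning is polynomial at depth one and NP-hard from depth two. Pla et al. (2026b) extend the hardness to every fixed discount factor. They also give an approximation scheme that samples $\widetilde O(KSAH^4/\epsilon^2)$ tables. Theorem 2 is an existence result for batched predictions. Its laws are exactly consistent, and their sizes are linear in $H$ or independent of $H$.

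**Extremal Couplings and Counterfactuals.** Proposition 1 applies the Fréchet bound and the construction of Lai and Robbins (1976). Optimizing a linear objective over couplings can be NP-hard (Agrawal et al., 2012; Altschuler and Boix-Adserà, 2021), but an optimum of polynomial support always exists. Haugh and Singal (2023) bound counterfactuals in dynamic models by polynomial optimization over time-invariant couplings, which is the closest formulation to ours. Lally et al. (2025) bound counterfactual transitions in MDPs. Neither addresses the value of foresight. NEXP-completeness is known for decentralized control (Bernstein et al., 2002) and for counterfactual formulas with a succinct summation operator (Dörfler et al., 2024). Our instances have neither feature.

**Techniques.** Appendix D combines the graph of Feige et al. (1996) with the theorem of Motzkin and Straus (1965). The last step of Appendix C is a one-sided relative of the multiplicative perturbation bounds of O'Cinneide (1993) and Solan (2003).

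## B Proof of Proposition 1

A union of events has probability at least the largest individual probability, and at most the smaller of 1 and their sum. Integrating tails gives $\underline TV\le T_1^\mu V\le\overline TV$ for every consistent $\mu$.

Fix $V$ and $s$. For equality on the left, order the next states by $V$ and generate all rows at $s$ by inverse transform from one uniform variable.

For equality on the right, list the pairs $(a,s')$ in decreasing order of $r(s,a)+\gamma V(s')$. Give them consecutive intervals of lengths $P(s'\mid s,a)$, starting from 0. Draw $U$ uniformly in $[0,1]$, and set $\sigma(s,a)=s'$ for the pair whose interval contains $U$. Draw every other row from the normalized part of its law that lies outside $[0,1]$. The marginals are correct, and the union bound is attained at every level.

These choices can be made independently at different states. Hence $\underline T=\min_\mu T_1^\mu$ and $\overline T=\max_\mu T_1^\mu$ are monotone $\gamma$-contractions whose fixed points bound every $V_1^\mu$. The law built from either fixed point attains it. ∎

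## C Proof of Theorem 2

We use Carathéodory's theorem in the following form. Given a law on a finite set and $d$ real functions, some law on at most $d+1$ points of its support gives these functions the same means.

**Step 1: Exact Reduction for Two Steps.** Let $V=V_2^\mu$ and $Y_\sigma(s)=\max_a[r(s,a)+\gamma V(\sigma(s,a))]$. The coordinate $Y_\sigma(s)$ depends only on the block $\sigma(s,\cdot)$, and it takes at most $SA$ values. Let $\mu_s$ be the law of this block, and let $\Lambda$ be the law of the vector $Y_\sigma$. Then
$$T_2^\mu V(s)=\mathbb E\max_a\big[r(s,a)+\gamma Y_{\sigma_2}(\sigma_1(s,a))\big]=:F_s(\mu_s,\Lambda),$$
where $F_s$ is bilinear.

Replace each $\mu_s$ by a law $\mu_s'$ on at most $2SA+2$ blocks, preserving the row marginals, the law of $Y_\sigma(s)$, and $F_s(\cdot,\Lambda)$. Now draw $Y\sim\Lambda$, and independently for each $s$ draw a block from $\mu_s'$ conditioned on $Y_\sigma(s)=Y(s)$. The resulting table has block laws $\mu'_s$, and $Y_\sigma$ has law $\Lambda$.

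Apply Carathéodory's theorem to this table law, preserving all block laws and the $S$ numbers $F_s(\mu_s',\Lambda)$. The result $\mu'$ is consistent and satisfies $T_2^{\mu'}V=V$. Its size is at most $S(2SA+2)+S+1\le6S^2A$. This proves (a).

**Step 2: A Mixture of Small Laws.** Now let $V=V_K^\mu$, and let $Z_s$ be the maximum inside Eq. (1). Put
$$G_s=(Z_s-V(s))_+,\qquad L_s=(V(s)-Z_s)_+ .$$
Since $V$ is a fixed point, $G_s$ and $L_s$ have the same mean $e_s$ under $\mu$.

Take $m\ge K$ laws $\mu_1,\dots,\mu_m$. For $\iota\in[m]^K$, let $g_s(\iota)$ and $l_s(\iota)$ be the means of $G_s$ and $L_s$ when the tables are independent with $\sigma_t\sim\mu_{\iota_t}$. Let $I'$ be uniform over the sequences in $[m]^K$ with distinct entries. Then $\mathbb Eg_s(I')$ and $\mathbb El_s(I')$ are affine in each $\mu_i$ separately.

Start with every $\mu_i$ equal to $\mu$, and apply Carathéodory's theorem to each in turn. We obtain consistent laws, each of size at most $S^2A+2S+1\le4S^2A$, such that
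$$\mathbb Eg_s(I')=\mathbb El_s(I')=e_s\qquad\text{for all }s. \tag{2}$$
Let $\mu'=\frac1m\sum_i\mu_i$. Drawing $K$ tables from $\mu'$ amounts to using a uniform sequence $I\in[m]^K$.

This sequence has a repeated entry with probability at most $K^2/(2m)$, and otherwise it is distributed as $I'$. Hence $\|T_K^{\mu'}V-V\|_\infty\le K^2H/(2m)$, and contraction gives $\|V_K^{\mu'}-V\|_\infty\le K^2H^2/(2m)$. Taking $m=\lceil K^2H/\epsilon\rceil$ proves (b).

**Step 3: Gains Cannot Grow Much and Losses Cannot Shrink Much.** For (c), take $m=\lceil2K^2S^2A/\epsilon\rceil\ge2K$.

Fix all tables except $\sigma_t$, and group trajectories by the row $(x,a)$ of $\sigma_t$ that they use. This gives $G_s=\max_{x,a}f_{x,a}(\sigma_t(x,a))$ for nonnegative functions $f_{x,a}$, with $f_{x,a}=0$ if $x$ is unreachable. Under any consistent law for $\sigma_t$,
$$\max_{x,a}\mathbb Ef_{x,a}\le\mathbb EG_s\le\sum_{x,a}\mathbb Ef_{x,a},$$
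and neither bound depends on that law. Thus changing one entry of $\iota$ changes $g_s(\iota)$ by a factor of at most $SA$.

Couple $I$ and $I'$ sequentially. If $I_t\notin\{I'_1,\dots,I'_{t-1}\}$, set $I'_t=I_t$ and $\xi_t=0$. Otherwise, draw $I'_t$ uniformly from the unused indices and set $\xi_t=1$. In both cases, $I'_t$ is conditionally uniform on the unused indices. Hence the $\xi_t$ are independent Bernoulli variables with means $(t-1)/m$, and they are independent of $I'$. By Eq. (2),
$$\mathbb E_{\mu'}G_s\le\mathbb E\big[(SA)^{\sum_t\xi_t}\big]\,e_s\le e^{SAK^2/(2m)}e_s,$$
$$\mathbb E_{\mu'}L_s\ge\mathbb P(\xi_1=\dots=\xi_K=0)\,e_s\ge e^{-K^2/m}e_s .$$
With $\rho=e^{2SAK^2/m}$, we conclude that
$$\mathbb E_{\mu'}G_s\le\rho\,\mathbb E_{\mu'}L_s,\qquad\rho^S\le e^\epsilon. \tag{3}$$

**Step 4: A Concave Change of Scale.** Define
$$\phi(x)=\int_0^x\rho^{\,|\{s:\,V(s)>y\}|}\,dy .$$
This function is increasing and concave, and $x\le\phi(x)\le e^\epsilon x$ for $x\ge0$. If $b_s$ is its right slope at $V(s)$, then its left slope there is at least $\rho b_s$. Therefore
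$$\phi(Z_s)\le\phi(V(s))+b_s(G_s-\rho L_s). \tag{4}$$
Let $u\ge0$ be the discounted reward of a $K$-step trajectory, and write $\beta=\gamma^K$. Then
$$u+\beta\phi(V(s_K))\le(1-\beta)\phi\Big(\frac u{1-\beta}\Big)+\beta\phi(V(s_K))\le\phi\big(u+\beta V(s_K)\big).$$
Maximize over trajectories and apply Eqs. (3) and (4):
$$T_K^{\mu'}(\phi\circ V)(s)\le\mathbb E_{\mu'}\phi(Z_s)\le\phi(V(s)).$$
Monotonicity and contraction give $V_K^{\mu'}\le\phi\circ V\le e^\epsilon V$. The size of $\mu'$ is at most $4S^2Am\le12K^2S^4A^2/\epsilon$. ∎

## D A Hard Problem about Two Independent Samples

Both reductions start from the same problem. We are given a CNF formula $\Phi$ in variables $z_0,\dots,z_n$, and pairs of literals $(\ell_j,\ell_j')$ for $j\le J$. A pair of assignments $(z,z')$ is *blocked* if no $j$ satisfies $\ell_j(z)=\ell_j'(z')=1$. For a nonnegative measure $\nu$ on assignments, let $Q(\nu)$ be the $\nu\otimes\nu$ measure of the blocked pairs. A law is *balanced* if each variable is true with probability $1/2$.

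**Lemma 6.** *Fix a language $\mathcal L\in\mathrm{NEXP}$ and an integer $C\ge16$. From an input, one can compute in polynomial time a formula $\Phi$, pairs of literals, and an integer $N\ge1$ in binary, such that every assignment makes some $\ell_j$ true and the following hold.*

*(i) If the input is in $\mathcal L$, some balanced law $\nu$ on satisfying assignments has $Q(\nu)=1/(4N)$.*

*(ii) Otherwise, every measure $\nu$ on satisfying assignments with $\nu(z_0=1)\ge1/4$ has $Q(\nu)\ge C/(16N)$.*

*Proof.* We use two published results.

- **PCP theorem for NEXP** (Babai et al., 1991; Arora et al., 1998; see Arora and Barak, 2009, Chapter 11). The language $\mathcal L$ has a polynomial-time verifier that uses polynomially many random bits and nonadaptively reads a constant number of bits of a proof, at addresses of polynomial length. On inputs in $\mathcal L$, some proof is always accepted. On other inputs, every proof is accepted with probability at most $1/C$.
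- **Motzkin–Straus theorem.** Give the vertices of a graph with clique number $\omega$ nonnegative weights of total $w$. Then the ordered pairs of equal or nonadjacent vertices have total product weight at least $w^2/\omega$.

**Step 1: The Graph.** Let $N$ be the number of random strings. A *view* is a random string together with answers that make the verifier accept and that agree on repeated addresses. Two views are adjacent if their random strings differ and they agree on every common address.

The answers in a clique extend to a single proof. So the clique number is $N$ on inputs in $\mathcal L$, and at most $N/C$ otherwise.

**Step 2: Adjacency as a Short Disjunction.** Call $f(v)\wedge f'(v')$ a *rectangle*, where $f$ and $f'$ are polynomial-time predicates. Adjacency is a conjunction of constantly many conditions. One says that the random strings differ in some bit. Each of the others says, for one query of $v$ and one query of $v'$, that the addresses differ in some bit or the answers are equal.

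Each condition is a disjunction of polynomially many rectangles. Distributing the conjunction writes adjacency as $\bigvee_j f_j(v)\wedge f_j'(v')$, with polynomially many terms.

**Step 3: The Formula.** Build a circuit that checks whether its input is a view and evaluates every $f_j$ and $f_j'$. Let $z_1,\dots,z_n$ be its inputs and gate values. Write clauses saying that every gate is correct and that the check succeeds. Then add $\neg z_0$ to every clause. Satisfying assignments with $z_0=1$ now correspond to views, and all assignments with $z_0=0$ are satisfying.

Use the pairs $(f_j,f_j')$, together with $(\neg z_0,z_0)$, $(z_0,\neg z_0)$ and $(\neg z_0,\neg z_0)$. Two satisfying assignments are blocked exactly when both have $z_0=1$ and their views are equal or nonadjacent.

The Motzkin–Straus theorem gives (ii). For (i), encode a uniform vertex of a clique of size $N$ with $z_0=1$, and then flip all bits together with probability $1/2$. ∎

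**The Flagged SAT Formula.** For NP-hardness, we add $\neg z_0$ to every clause of a SAT instance. If the instance is satisfiable, the same flip gives a balanced law on satisfying assignments. Otherwise, no satisfying assignment has $z_0=1$.

**Conventions for the MDPs.** Rewards depend only on the state, and $\bot$ is absorbing with reward 0. A *coin* is a state with one action and two equally likely outcomes, called *open* and *closed*. A *test* is a set of states, together with a test state from which the agent moves deterministically to a member of its choice. Action sets are padded with moves to $\bot$. These moves are dominated, and we ignore them.

## E Hardness of the Upper Endpoint and Proof of Theorem 3

Fix $3\le K\le\infty$ and an instance from Lemma 6. The constant $C$ is chosen in Step 5.

**Step 1: Construction.** Every state except $\bot$ pays reward 1. If $\tau$ is the hitting time of $\bot$, a policy therefore has value $H(1-\mathbb E\gamma^\tau)\le\mathbb E\tau$. The MDP has an initial *gate* $g$, a *hub* $h$, a *hazard* $w$, and the following coins.

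| Coin | Next state if open | Next state if closed |
|---|---|---|
| $[\ell]$, for each literal $\ell$ | $g$ | $w$ |
| $y_j$, for $j\le J$ | $g$ | $\bot$ |
| $x_j$, for $j\le J$ | $[\ell_j']$ | $\bot$ |

There are three kinds of tests.

- *Type I:* the set of literal coins of each clause, each set $\{[z_i],[\neg z_i]\}$, and each set $\{y_j,[\ell_j]\}$.
- *Type II:* each set $\{x_j,y_j\}$.
- *The pair test:* the set $\{x_1,\dots,x_J\}$.

Let $M$ be the number of tests of types I and II, and put
$$c=\frac1{CM^2},\qquad\lambda=\frac{c^2}N,\qquad\kappa=\frac{C\lambda}{16}.$$
The hazard leads to $\bot$ with probability $c$, and to $g$ otherwise. The hub selects each type I test with probability $1/(2M)$, each type II test with probability $c/(MN)$, and the pair test with probability $c$. With the remaining probability it moves to $g$.

For finite $K$, the agent at $g$ chooses where to enter a deterministic line, and so reaches $h$ after any chosen number of steps in $\{K+1,\dots,2K\}$. For $K=\infty$, the gate has one action, which leads to $g$ or $h$ with equal probability.

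Suppose the agent is at the hub at time $t$. Then $\sigma_{t+1}$ selects the test, the agent chooses a coin at time $t+1$, and $\sigma_{t+3}$ resolves that coin. After an open $x_j$, the table $\sigma_{t+4}$ resolves $[\ell_j']$. The agent reaches $g$ or $\bot$ by time $t+5$.

**Step 2: Valid Tables.** Call a table *valid* if every clause has an open coin and exactly one coin is open in each of $\{[z_i],[\neg z_i]\}$, $\{y_j,[\ell_j]\}$ and $\{x_j,y_j\}$. The open literal coins of a valid table form a satisfying assignment $z$, and $x_j$ is open exactly when $\ell_j(z)=1$. For a consistent $\mu$, let $\nu_\mu$ be the measure on assignments induced by the valid tables.

Two fair coins are both open with the same probability as they are both closed. Hence
$$\mu(\text{invalid})\le2\sum_{D\text{ of type I or II}}\mu(\text{all coins of }D\text{ are closed}). \tag{5}$$
Call $\mu$ *poor* if $\mu(\text{invalid})\ge1/4$ or $Q(\nu_\mu)\ge C/(16N)$. If the first condition fails, then $\nu_\mu(z_0=1)\ge1/4$. So in case (ii) of Lemma 6, every consistent law is poor.

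**Step 3: A Favorable Law in Case (i).** Draw $z\sim\nu$, set the coins as in the valid table for $z$, and draw the remaining rows independently. This law $\mu$ is consistent because $\nu$ is balanced.

For finite $K$, the agent chooses its delay so that it reaches each test state at the start of a batch. It then sees $\sigma_{t+2},\sigma_{t+3},\sigma_{t+4}$, as does the offline oracle. In every test it chooses an open coin. In the pair test, it chooses one whose successor is also open whenever the two assignments are not blocked.

Type I tests are then safe. Each of the at most $M/2$ tests of type II kills the agent with probability at most $c$. The pair test does so with probability $c/(4N)$. The time of a hub visit does not depend on later tables, so each visit kills the agent with conditional probability at most
$$\frac M2\cdot\frac c{MN}\cdot c+c\cdot\frac c{4N}\le\lambda .$$
Summing over the time of the last visit gives $\mathbb E\gamma^\tau\le\lambda H$. Therefore
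$$V_K^\mu(g)\ge(1-\lambda H)H. \tag{6}$$

**Step 4: Poor Laws Kill Every Policy.** Call $\sigma_{t+1},\dots,\sigma_{t+5}$ *fatal* if every action sequence that starts at the hub at time $t$ reaches $\bot$ before $g$. Under a poor law, this event has probability at least $\kappa$, as we now check.

If $\mu(\text{invalid})\ge1/4$, then by Eq. (5) some test has all its coins closed with probability at least $1/(8M)$. The hub, the coins and the hazard are resolved by different tables. The fatal probability is therefore at least
$$\frac1{2M}\cdot\frac1{8M}\cdot c=\frac{Cc^2}{16}\ge\kappa\quad\text{(type I)},\qquad\frac c{MN}\cdot\frac1{8M}=2\kappa\quad\text{(type II)}.$$
If instead $Q(\nu_\mu)\ge C/(16N)$, the pair test gives at least $c\cdot\frac C{16N}\cdot c=\kappa$.

For finite $K$, a delay chosen at time $u$ depends only on tables of index at most $u+K$, and the hub is reached after time $u+K$. So hub visits occur at stopping times of the table sequence, and the next five tables are fresh. The expected number of visits is at most $1/\kappa$, and each round from the gate lasts at most $2K+5$ steps.

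For $K=\infty$, divide the tables into blocks of eleven. With probability $1/64$, the gate's row equals $g$ in the first five tables of a block and $h$ in the sixth. All surviving trajectories are then at the hub at the same time. The last five tables are independently fatal with probability at least $\kappa$. Hence each block kills all trajectories with probability at least $\kappa/64$.

Put $B=2K+5$ for finite $K$, and $B=11\cdot64$ for $K=\infty$. Under a poor law, every policy satisfies
$$\mathbb E\tau\le B/\kappa,\qquad\mathbb P(\tau\le B)\ge\kappa/64. \tag{7}$$
The same bounds hold for an agent without predictions, on every instance. Indeed, the test $\{[z_0],[\neg z_0]\}$ alone kills such an agent with probability $c/(4M)\ge\kappa$ per visit.

**Step 5: Choosing the Constants.** For Theorem 5(a), take $C\ge16B/\eta^2$ and $1-\gamma=\lambda/\eta$. In case (i), Eq. (6) gives $\overline V_K(g)\ge(1-\eta)H$. In case (ii), Eq. (7) gives $\overline V_K(g)\le16B/(C\lambda)\le\eta H$. In both cases, $V^*_{\rm MDP}(g)\le\eta H$.

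For a fixed $\gamma$, take $C>1024H\gamma^{-B}$. Eqs. (6) and (7) then separate the two cases with the thresholds
$$\theta_0=1-\gamma^BC\lambda/1024\;<\;\theta_1=1-\lambda H.$$
All numbers have polynomial bit length, so $\mathsf{High}_K$ is NEXP-hard in both settings.

For $K=2$, use the flagged SAT formula with $J=0$ and $N=1$, and omit the pair test. Only type I tests remain, and two tables suffice to pass them. If the instance is satisfiable, the agent survives forever. Otherwise, every table with $[z_0]$ open is invalid, so every consistent law is poor. The same thresholds give NP-hardness.

**Step 6: Proof of Theorem 3.** Use variables $z_0,\dots,z_R$, no clauses, and $N=2^R$. Use the pairs $(z_i,\neg z_i)$ and $(\neg z_i,z_i)$ for all $i$, together with $(\neg z_0,\neg z_0)$. Then $(z,z')$ is blocked exactly when $z=z'$ and $z_0=1$.

The uniform law is balanced and has $Q=1/(4N)$, so Step 3 applies. By the Cauchy–Schwarz inequality, a measure on at most $N/C$ assignments with $\nu(z_0=1)\ge1/4$ has $Q(\nu)\ge C/(16N)$. Hence every consistent law of size at most $N/C$ is poor.

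Choose $C$ and $\gamma$ as for Theorem 5(a). Then $S,A,M=\Theta(R)$ and $H=\eta C^2M^42^R$. Thus $N/C=\Theta(H/\log^4H)$. ∎

## F Hardness of the Lower Endpoint

Fix $\gamma$ and $3\le K\le\infty$, and apply Lemma 6 with $C=16$. A law that minimizes the value tries to make the agent's options fail together, so we must reverse the sign of each test. We use the following identity for events $E_1,\dots,E_k$:
$$\mathbf 1[\text{no }E_j\text{ occurs}]=\sum_{j=1}^k\mathbf 1[E_1\vee\dots\vee E_{j-1}\vee\neg E_j]-(k-1). \tag{8}$$
It holds because the $j$th summand vanishes exactly when $E_j$ is the first event to occur.

**Step 1: Preparing the Formula.** For each original variable, add a new variable and two clauses that force it to be the negation. Lemma 6 still holds. On satisfying assignments, each original literal $\ell$ now equals a variable, which we call its *owner*.

Apply Eq. (8) to the literals of each clause. This gives a list of sets of literals such that the number of sets containing a true literal is a constant plus the number of violated clauses. Append singletons $\{z_i\}$ until each $z_i$ occurs in more sets than $\neg z_i$. Under any balanced law, the singletons contribute a fixed amount in expectation. Call the final list $D_1,\dots,D_m$.

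**Step 2: Construction.** The MDP has the following states.

- A *prize* state for each $k\le2m$ pays $k/(2m)$ and leads to $\bot$.
- A *leaf* $\langle\ell\rangle$ for each literal pays 0. It draws $u$ uniformly from $[m]$ and moves to prize $2u-1+\mathbf 1[\ell\in D_u]$.
- A *variable* state $v_i$ pays 1 and moves to $\langle z_i\rangle$ or $\langle\neg z_i\rangle$ with equal probability. These rows define an assignment $z(\sigma)$.
- For original literals $\ell,\ell'$, the coins $y_\ell$ and $x_{\ell,\ell'}$ pay 1 and lead to $\bot$ when closed. When open, $y_\ell$ leads to prize $2m$, and $x_{\ell,\ell'}$ leads to $y_{\ell'}$. The owner of both coins is the owner of $\ell$.

The *formula test* consists of all variable states. Each coin forms a *link test* with the variable state of its owner. For $j\le J$, the $j$th *pair test* is
$$\{x_{\ell_i,\ell_i'}:i<j\}\cup\{x_{\ell_j,\neg\ell_j'},\ x_{\neg\ell_j,\ell_j'},\ x_{\neg\ell_j,\neg\ell_j'}\}.$$

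Put $c_0=\gamma^2/(4m^2)$. Give each pair test weight $\delta=c_0/(6J+4)$, and every other test weight 1. A hub selects one test with probability proportional to its weight. A deterministic initial line places the test state at time $K$, or at time 1 if $K=\infty$. The line, hub and test states pay 0.

All remaining randomness is resolved by the next three tables, which the agent sees. The value is therefore a known positive multiple of the weighted sum of the expected best payoffs of the tests. We measure payoffs from the moment a member of the test is entered.

Call a table *valid* if $z(\sigma)$ satisfies the formula and each coin is open exactly when its owner is true. Let $b=\mu(\text{invalid})$, and let $\nu_\mu$ be the measure on assignments induced by the valid tables. Below, "constant" means a number that does not depend on $\mu$ and is computable in polynomial time.

**Step 3: The Formula Test.** Given $z$, the agent receives 1 plus $\gamma^2$ times the best prize among the true leaves. Each leaf's prize is increasing in $u$. As in Appendix B, the expected maximum is smallest when all leaves share the same $u$, and it then equals
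$$\frac{m^2+|\{u:D_u\text{ contains a true literal}\}|}{2m^2}.$$
So the test is worth at least a constant plus $2c_0\,\mu(z(\sigma)\text{ violates a clause})$.

**Step 4: The Link Tests.** An open coin yields at least $1+\gamma$, a closed coin yields 1, and a variable state yields between 1 and $1+\gamma^2$. So it is optimal to take the coin exactly when it is open. The mean payoff of an open coin is determined by $P$.

Let $z_i$ be the owner. The mean prize of $\langle z_i\rangle$ exceeds that of $\langle\neg z_i\rangle$ by at least $1/(2m^2)$. Since both rows are fair, the test is worth at least a constant plus
$$2c_0\,\mu(\text{coin closed},\,z_i=1)=c_0\,\mu(\text{coin disagrees with its owner}).$$

Together, the formula and link tests are worth at least $a_0+c_0b$ for a constant $a_0$. Equality holds if $b=0$ and the leaves share $u$.

**Step 5: The Pair Tests.** Suppose the two relevant tables are valid, with assignments $z$ and $z'$. Let $E_j$ be the event $\ell_j(z)=\ell_j'(z')=1$. The $j$th pair test contains an open coin, and its best payoff is
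$$1+\gamma+\gamma^2\,\mathbf 1[E_1\vee\dots\vee E_{j-1}\vee\neg E_j].$$
By Eq. (8), these payoffs sum to $a_1+\gamma^2\mathbf 1[(z,z')\text{ is blocked}]$ for a constant $a_1\le3J$.

Payoffs are always nonnegative, and some relevant table is invalid with probability at most $2b$. The expected sum is thus at least $a_1-6Jb+\gamma^2Q(\nu_\mu)$, with equality if $b=0$.

**Step 6: Combining the Tests.** The weighted sum is at least
$$a_0+\delta a_1+\delta\big(4b+\gamma^2Q(\nu_\mu)\big).$$
In case (i) of Lemma 6, use valid tables with $z\sim\nu$ and a shared $u$. This law is consistent and attains the bound, with the bracket equal to $\gamma^2/(4N)$. In case (ii), either $b\ge1/4$ or $Q(\nu_\mu)\ge1/N$, so the bracket is at least $\gamma^2/N$. Hence $\mathsf{Low}_K$ is NEXP-hard.

Finally, let $K\ge2$ and start from the flagged SAT formula. Keep only the leaves, the prizes and $\bot$, and add an initial state whose $i$th action has the row of $v_i$. Two tables now reveal everything. By Step 3, the minimum value equals a known constant if the instance is satisfiable, and exceeds it by at least $c_0$ otherwise. Thus $\mathsf{Low}_K$ is NP-hard with an inverse-polynomial gap between the thresholds. ∎

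## G Proofs of Theorems 4 and 5

Appendices E and F prove all the hardness claims. It remains to prove the upper bounds. Write $\Delta=\theta_1-\theta_0$; we may assume $\Delta\le1$.

**Step 1: Continuity and Rounding.** Couple tables drawn from $\mu$ and $\mu'$ so that each pair disagrees with probability $d_{\rm TV}(\mu,\mu')$. If the first disagreement has index $t$, the optimal payoffs differ by at most $\gamma^tH$. This holds offline, and it holds in Eq. (1) for a common terminal value in $[0,H]^{\mathcal S}$. Summing over $t$, and using contraction when $K<\infty$, gives
$$\|V_K^\mu-V_K^{\mu'}\|_\infty\le H^2\,d_{\rm TV}(\mu,\mu'). \tag{9}$$

The consistent laws on a list of $m$ tables form a polytope whose vertices have bit length polynomial in $m$ and the input length. Write a law as a convex combination of at most $m$ vertices, and round the coefficients. By Eq. (9), this gives an exactly consistent law whose value differs by at most $\Delta H/8$ and whose bit length is polynomial in $m$ and the input length.

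**Step 2: Evaluating a Given Law.** For fixed finite $K$ and a law of size $m$, Eq. (1) is the Bellman equation of an ordinary MDP with $Sm^K$ states and $A^K$ actions. Linear programming solves it in time polynomial in $m$ and the bit lengths.

For $K=\infty$, put $\zeta=\Delta/16$. Starting from $U=0$, apply the random update
$$U(s)\leftarrow\max_a\,[r(s,a)+\gamma U(\sigma(s,a))]$$
simultaneously at all states, for $\lceil H\ln(1/\zeta)\rceil$ rounds with independent tables. After each round, round down to a multiple of $\zeta$. Without rounding, this is backward induction for the truncated offline problem. Truncation and rounding each cost at most $\zeta H$.

The rounded vector is a Markov chain on at most $(1+H/\zeta)^S$ points. Its final law can therefore be computed exactly in exponential time, which gives $V^\mu_\infty$ to within $\Delta H/8$.

**Step 3: Certificates.** A verifier guesses a rational law, checks consistency, evaluates the law, and compares its value with $(\theta_0+\theta_1)H/2$.

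- There are $S^{SA}$ tables, so both problems are in NEXP for every $K\le\infty$.
- For $K=2$, Theorem 2(a) gives an extremal law of polynomial size, so both problems are in NP.
- For Theorem 5(b), apply Theorem 2(c) with $\epsilon=\Delta/8$ to a minimizing law. The size is polynomial, and the value rises by at most $\Delta H/4$. So $\mathsf{Low}_K$ is in NP.

For $K=1$ and fixed $\gamma$, iterating the operators of Proposition 1 for $O(1+\log(1/\Delta))$ rounds decides both problems in polynomial time. ∎
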